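# Base-Covered Query Answering with Any Number of Integer-Like Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query entailment under guarded-negation constraints when several relations are linear orders of prescribed kinds. Each order must embed into a member of its own class of coloured linear orders. We assume that these classes have bounded finite Hausdorff rank, which covers finite orders, the natural numbers, the integers and their finite lexicographic powers. For base-covered constraints and queries, and any number of orders, we prove that entailment is in 2EXPTIME, and in coNP in data complexity. Both bounds are tight when every class has orders of unbounded size.

Two orders of type $\mathbb N$ can already rule out regular tree-like counterexamples. We therefore prove that nonemptiness is decidable for tree automata over $(\mathbb N,<)$ with extra conditions $x\le G(y)$, where $G$ is an unknown function shared by the whole run. Finally, we show that entailment can become undecidable when two orders of type $\mathbb N$ are prescribed jointly.

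## 1. Introduction

In *query answering* ($\mathsf{QA}$) we are given facts, constraints and a query. We ask whether the query holds in all extensions of the facts that obey the constraints. The problem is decidable for the guarded negation fragment ($\mathsf{GNF}$), which contains inclusion dependencies and frontier-guarded rules (Bárány, ten Cate, & Segoufin, 2015).

Amarilli, Benedikt, Bourhis, and Vanden Boom (2018) showed that decidability survives when any number of relations are declared to be linear orders. Their condition is that order atoms are *base-covered*. They motivate this setting by comparisons between integers, but their semantics ranges over all linear orders. A counterexample may thus squeeze infinitely many elements between two given ones, which integer data cannot do. For the same reason their method does not decide entailment over finite sets of facts, and they leave that question open.

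We solve the problem for orders that behave like the integers. The main difficulty is that the orders share one domain. An interval that is finite in one order cannot contain an infinite chain of another. So finiteness passes back and forth between the orders, and a counterexample may have to control how fast it spreads.

### 1.1 State of the Art

Integer comparisons are well understood in temporal and description logics. Carapelle, Kartzow, and Lohrey (2016) proved decidability for branching-time logics. Labai, Ortiz, and Šimkus (2020) and Demri and Quaas (2023) obtained optimal bounds. Following Demri and D'Souza (2007), these last two works use an $\omega$-regular condition that characterizes integer solvability on *regular* trees. Segoufin and Toruńczyk (2011) treat word automata over more general orders. In the logics just mentioned, numbers are attributes of objects. Many objects may share a value, so finiteness does not pass from one attribute to another.

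Orders on the domain itself have mostly been studied with two variables. Toruńczyk and Zeume (2022) prove decidability results for two orders, including versions in which one order is $\mathbb N$ or $\mathbb Z$. With three orders and no coveredness, even the two-variable guarded fragment is undecidable (Kieroński, 2011). For finite models, Danielski and Kieroński (2019) handle unary negation with transitive relations and partial orders.

We know of no earlier decision procedure for guarded constraints of arbitrary arity with two orders of type $\mathbb N$.

### 1.2 Contributions

- **Query answering.** Fix any number of classes of coloured linear orders, each of bounded finite rank. Entailment over these classes, for base-covered $\mathsf{GNF}$ constraints and base-covered queries, is in 2EXPTIME and has coNP data complexity (Theorem 4.1). The constraints may also include finiteness dependencies. The 2EXPTIME bound covers finite entailment, and extends to integer orders with constants written in binary (Corollary 4.3).

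- **Growth automata.** We add conditions $x\le G(y)$ to parity tree automata with registers over $(\mathbb N,<)$. The function $G$ is existentially quantified and common to the whole run. Nonemptiness is in EXPTIME (Theorem 3.1). This is our main technical result.

- **Limits.** The bounds for query answering are tight when the classes have orders of unbounded size (Proposition 5.1). There is a fixed pair of orders of type $\mathbb N$ over which the problem is undecidable (Theorem 6.1).

The proof of Theorem 3.1 replaces boundedness by an $\omega$-regular condition and pumps a finite-memory strategy. That idea comes from the integer results above and from cost games (Colcombet & Löding, 2010). Bounded and divergent quantities also appear together in the word automata of Bojańczyk and Colcombet (2006). Our addition is a game that handles infinitely many magnitudes at once. Each player can overuse a finite resource, and the overuse at the lowest magnitude decides the winner.

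Our theorem does not cover mixtures of these orders with dense or unrestricted orders, or with transitive relations.

### 1.3 Organization

Section 2 gives definitions and normal forms. Section 3 treats growth automata, and Section 4 applies them to query answering. Sections 5 and 6 prove hardness and undecidability. One combinatorial lemma is proved in the appendix.

## 2. Preliminaries

A signature consists of *base* relations and binary *order* relations $<_1,\dots,<_s$, with $s\ge1$. Among the base relations are disjoint finite nonempty sets $C_1,\dots,C_s$ of unary relations, called *colours*. For a possibly infinite set of facts $\mathcal F$, we write $\mathrm{elems}(\mathcal F)$ for the elements occurring in it. Formulas are evaluated over these elements. A UCQ is a union of Boolean conjunctive queries.

### 2.1 Constraint Languages

Formulas are built from atoms and equalities using $\wedge$, $\vee$, $\exists$, negation of sentences, and guarded negation $\alpha\wedge\neg\psi$. The *guard* $\alpha$ is a base atom or an equality containing all free variables of $\psi$.

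Following Amarilli et al., such a formula is in $\mathsf{BaseCovGNF}$ if every order atom under an odd number of negations is conjoined with a guard for its variables. A UCQ is *base-covered* if every order atom has a guard in the same disjunct. Its negation can then be written in $\mathsf{BaseCovGNF}$.

We also allow *finiteness dependencies* $R:I\rightsquigarrow j$ on base relations (Ramakrishnan, Bancilhon, & Silberschatz, 1987). Such a dependency says that, for any fixed values at the positions in $I$, only finitely many values occur at position $j$ of an $R$-fact.

### 2.2 Problems Considered

A *coloured order* is a linear order in which every point has one colour. Embeddings preserve the order and the colours. We write $\omega^*$ for the reverse of $\omega$.

Let $\mathcal H_0$ be the class of finite orders, including the empty one. Let $\mathcal H_{r+1}$ consist of the finite sums of $\omega$-sums and $\omega^*$-sums of members of $\mathcal H_r$. A class of coloured orders has *bounded rank* if its underlying orders all lie in one $\mathcal H_r$. Examples are the class of finite orders and any class of colourings of $\mathbb N$, $\mathbb Z$, $\omega^r$ or lexicographic $\mathbb Z^r$.

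Fix $\vec{\mathcal K}=(\mathcal K_1,\dots,\mathcal K_s)$, where $\mathcal K_i$ is a class of $C_i$-coloured orders. A set of facts $\mathcal F$ is *over* $\vec{\mathcal K}$ if, for each $i$, the relations $<_i$ and $C_i$ make $\mathrm{elems}(\mathcal F)$ a coloured order that embeds into a member of $\mathcal K_i$. The $s$ embeddings are chosen independently.

For a finite set of facts $\mathcal F_0$, the problem $\mathsf{QA}_{\vec{\mathcal K}}(\mathcal F_0,\Sigma,Q)$ asks whether every $\mathcal F\supseteq\mathcal F_0$ over $\vec{\mathcal K}$ that satisfies $\Sigma$ also satisfies $Q$.

In both examples below there are two orders, each required to embed into $\mathbb N$.

**Example 2.1.** Take the fact $A(c,a)$ and the rule
$$A(y,x)\to\exists x'\,(A(y,x')\wedge x<_1x'\wedge x'<_2y).$$
The demands on either order can be met by a non-injective numbering. Yet there is no model, because $c$ would have infinitely many $<_2$-predecessors.

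**Example 2.2.** Take the fact $A(a,a)$ and the rules
$$A(y,x)\to\exists x'c\,(A(y,x')\wedge x<_1x'\wedge B(y,x,c)),$$
$$B(w,x,c)\to w=x\ \vee\ \exists uw'c'\,(u<_1w\wedge w'<_2u\wedge c'<_1c\wedge B(w',x,c')).$$
Infinitely many elements $x$ must be reachable from $a$ by finite zigzags that descend alternately in the two orders. One model has the facts $A(w_0,w_n)$ and $B(w_j,w_n,w_{n-j})$ for $j\le n$, with $a=w_0$ and
$$u_0<_1w_0<_1u_1<_1w_1<_1\cdots,\qquad w_0<_2w_1<_2u_0<_2w_2<_2u_1<_2\cdots.$$
In any model, zigzags of bounded length reach only finitely many elements. So the lengths must be unbounded. In a regular tree of rule applications, however, finite $B$-chains have bounded length.

### 2.3 Schemas

Write $I\times T$ for the sum of copies of $T$ indexed by the order $I$. *Terms* are given by
$$T::=c\mid T+T\mid\omega\times T\mid\omega^*\times T,$$
where the colour $c$ denotes a single point.

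A *schema* $D$ is a finite sum whose summands have the form $c$, $\omega\times T$, $\omega^*\times T$ or $\mathsf{Fin}\times T$. The summands of the form $c$ are its *pins*. The order $D[n]$ results from reading every $\mathsf{Fin}$ as $\{0,\dots,n-1\}$. Let $[D]$ be the class of coloured orders that embed into some $D[n]$.

A point of $D[n]$ has an *address*. This is a leaf of the syntax tree of $D$, together with a natural number, or *coordinate*, for each $\times$-node above that leaf. Two points are compared by the outermost common coordinate on which they differ, reversed in the case of $\omega^*$. If there is none, they are compared by their leaves.

**Lemma 2.3.** *For every class $\mathcal K$ of bounded rank there are finitely many schemas such that an order embeds into a member of $\mathcal K$ iff it belongs to $[D]$ for one of them.*

*Proof.* Let $P_0$ be the set of colours. Obtain $P_{r+1}$ from $P_r$ by adding $\omega\times\sum U$ and $\omega^*\times\sum U$ for each nonempty $U\subseteq P_r$, summed in some fixed order.

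By induction, each colouring of a member of $\mathcal H_r$ is mutually embeddable with the sum of a finite word over $P_r$. Indeed, an infinite word over $P_r$ has a suffix that uses only the set $U$ of letters occurring infinitely often. The sum of that suffix is mutually embeddable with $\omega\times\sum U$. The case of $\omega^*$ is symmetric.

The words whose sums embed into a member of $\mathcal K$ are closed under taking subwords. Every such language is a finite union of products of factors $(a+\varepsilon)$ and $U^*$ (Higman, 1952; Abdulla, Collomb-Annichini, Bouajjani, & Jonsson, 2004). Replace these factors by the summands $a$ and $\mathsf{Fin}\times\sum U$. ∎

**Lemma 2.4.** *Replace each point of $D[n]$ other than a pin by finitely many consecutive points of the same colour. The result belongs to $[D]$.*

*Proof.* Any such expansion of a term $T$ embeds into $r\times T$ for some finite $r$, by induction on $T$. This is clear for colours and sums. For $\omega\times T$, each expanded copy of $T$ fits into finitely many copies, so the whole expansion embeds into $\omega\times T$ itself. The same holds for $\omega^*$. Apply this to each summand of $D$ other than the pins, increasing $n$ as needed. ∎

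### 2.4 Normal Form

A *linear rule* has the form $R(\vec x)\to\bigvee_j\exists\vec y\,\psi_j$. Here the variables $\vec x$ are distinct, and each $\psi_j$ is a conjunction of atoms and equalities. If a set of facts satisfies such a rule, so does its image under any map on elements.

We use fresh binary relations $E_1,\dots,E_s$. A map $h_i$ from $\mathrm{elems}(\mathcal F)$ to a $C_i$-coloured order is *compatible* if it satisfies two conditions:

- $E_i(a,b)$ implies $h_i(a)<h_i(b)$;
- for $c\in C_i$, the fact $c(a)$ implies that $h_i(a)$ has colour $c$.

The next lemma adapts the usual elimination of nested guarded negation (Bárány et al., 2015).

**Lemma 2.5.** *Let $\Sigma$ consist of $\mathsf{BaseCovGNF}$ sentences and finiteness dependencies, and let $Q$ be a base-covered UCQ. From $\mathcal F_0,\Sigma,Q$ we can compute in exponential time facts $\mathcal F_1$, linear rules $\Gamma$ and a UCQ $Q'$, all without order atoms, with the following properties.*

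*The size of $\mathcal F_1$, the number of rules and the size of every disjunct are polynomial. Moreover, $\mathsf{QA}_{\vec{\mathcal K}}(\mathcal F_0,\Sigma,Q)$ fails iff there is a* solution over $\vec{\mathcal K}$*. This is a set $\mathcal F\supseteq\mathcal F_1$ satisfying $\Gamma$, $\neg Q'$ and the finiteness dependencies, together with injective compatible maps $h_i$ into members of $\mathcal K_i$.*

*Proof.* Let $\varphi$ be the conjunction of $\neg Q$ and the sentences of $\Sigma$, with each $<_i$ replaced by $E_i$. Obtain $\mathcal F_1$ from $\mathcal F_0$ by the same replacement, and add a nullary fact $\mathsf{Top}$.

Introduce a unary relation $\mathsf{Dom}$, and relations $P_\psi,N_\psi$ for each negated subformula $\psi(\vec y)$. For any subformula $\chi$, form $\chi^\circ$ by replacing each outermost $\neg\psi$ with $N_\psi(\vec y)$ and relativizing quantifiers to $\mathsf{Dom}$. The rules are:

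1. $R(\vec x)\to\mathsf{Dom}(x_j)$, for every relation $R$ and position $j$.
2. $\mathsf{Dom}(x)\to\bigvee_{c\in C_i}c(x)$, for every $i$.
3. $R(\vec x)\to x_j=x_l\vee E_i(x_j,x_l)\vee E_i(x_l,x_j)$, for every original base relation $R$ and all $i,j,l$.
4. $R(\vec x)\to P_\psi(\vec x')\vee N_\psi(\vec x')$, for every $\neg\psi$ guarded by an $R$-atom. The tuple $\vec x'$ selects one position of the guard for each free variable of $\psi$. For equality guards the body is $\mathsf{Dom}(x)$, and for negated sentences it is $\mathsf{Top}$.
5. $P_\psi(\vec y)\to\psi^\circ$ and $\mathsf{Top}\to\varphi^\circ$.

Let $Q'=\bigvee_\psi\exists\vec y\,(N_\psi(\vec y)\wedge\psi^\circ)$. Put the heads and $Q'$ in disjunctive normal form, and remove equalities from $Q'$ by substitution.

Given a counterexample, interpret $E_i$ as $<_i$, $P_\psi$ as $\psi$, and $N_\psi$ as $\neg\psi$. Let $\mathsf{Top}$ hold, and let $\mathsf{Dom}$ hold everywhere. This gives a solution.

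Conversely, take a solution. On tuples satisfying the guard of $\neg\psi$, rules 4 and 5 and the failure of $Q'$ make $N_\psi$ equivalent to $\neg\psi^\circ$. By induction each $\chi^\circ$ is equivalent to $\chi$, so $\varphi$ holds.

Define $<_i$ through $h_i$. It contains $E_i$, and by rule 3 it agrees with $E_i$ on guarded pairs. All negative occurrences of $E_i$ in $\varphi$ are guarded, so $\varphi$ stays true when $<_i$ is put back. By rules 1 and 2 and compatibility, every element has exactly the colours of its images. Dropping the auxiliary facts gives a counterexample. ∎

### 2.5 Automata-Related Tools

We use two known results.

**Theorem 2.6** (Büchi & Landweber, 1969; Safra, 1988; see Thomas, 1997). *Consider a game on a finite graph of size $n$. Suppose its winning condition is a Boolean combination, of size at most $m$, of nondeterministic Büchi automata with at most $m$ states each. Then one player has a finite-memory winning strategy, and the winner can be found in time $(n+2)^{\mathrm{poly}(m)}$.*

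The time bound follows by determinizing each automaton and adding a latest appearance record.

**Theorem 2.7** (Bárány, Gottlob, & Otto, 2014, extending Rosati, 2011). *If a finite set of facts and a finite set of guarded tuple-generating dependencies have a model violating a UCQ, then they have a finite such model.*

Now consider a tree in which each node has at most $b$ children and $k$ *cells*. Each edge carries a total preorder on the $2k$ cells of its endpoints, and edges with a common endpoint agree on its cells. Let $\le$ be the preorder generated by all of these, and $<$ its strict part. A *thread* picks one cell from each node of a downward path. It is *monotone* if it is non-decreasing or non-increasing.

**Lemma 2.8.** *(a) The preorder $\le$ agrees with the given preorder on every edge.*

*(b) For each $\ell$ there is $\ell'$ such that any chain $x_1<\dots<x_{\ell'}$ yields a monotone thread with at least $\ell$ strict steps, all of whose cells lie between $x_1$ and $x_{\ell'}$.*

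Similar facts underlie the work of Labai et al. (2020) and Demri and Quaas (2023). We prove the lemma in Appendix A.

## 3. Decidability Results for Growth Automata

A *growth automaton* $\mathcal A$ has registers $x_1,\dots,x_k$ and finitely many states, some of them initial. Each state carries a priority, a total preorder on the registers, and a set of *growth atoms* $x_i\sqsubseteq x_j$.

A transition from a state $q$ is a nonempty list of pairs $(\theta,q')$. Here $\theta$ is a total preorder on $x_1,\dots,x_k,x'_1,\dots,x'_k$ that restricts to the preorders of $q$ and $q'$.

A *run* is a tree whose nodes are labelled by states and by vectors in $\mathbb N^k$, subject to three conditions:

- The root has an initial state, and every branch satisfies the parity condition.
- The children of each node correspond to the pairs of one transition from its state. The child for $(\theta,q')$ has state $q'$, and the vectors of parent and child are ordered exactly as $\theta$ says.
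- There is one function $G:\mathbb N\to\mathbb N$ such that $x_i\le G(x_j)$ holds at every node whose state carries $x_i\sqsubseteq x_j$.

Increasing $G$ does no harm. So we may assume that $G$ is strictly increasing and that $G(n)>n$.

**Theorem 3.1.** *Whether a growth automaton $\mathcal A$ with $k$ registers and $e$ priorities has a run can be decided in time $(|\mathcal A|+2)^{\mathrm{poly}(k,e)}$.*

### 3.1 The Scale Game

Picture $\mathbb N$ as cut into finite intervals, and read $x\sqsubseteq y$ as saying that $x$ lies at most one interval above $y$. Eve builds a run and says in which interval each register lies. She sees only a few interval boundaries at a time. Adam tells her which of them are consecutive.

A *scale* is an ordered list of at most $4k+2$ *marks*, starting with a fixed mark $m_0$. Some pairs of neighbouring marks are flagged as *blocks*. Each mark has one of $4k+2$ identifiers, which it keeps until it is deleted.

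A *placement* for a state $q$ puts every register in a block. For each growth atom $x_i\sqsubseteq x_j$ of $q$, the lower mark of the block of $x_i$ must be at most the upper mark of the block of $x_j$.

A *position* consists of a scale, a current placement and a *pending pair* $(\theta,q')$. Initially the scale is just $m_0$, there is no placement and no $\theta$, and $q'$ is an initial state chosen by Eve. In each round Eve makes one of three moves.

- **Ask.** If the scale is not full, she picks a mark $m$ that is not the lower mark of a block. Adam may insert a new mark immediately above $m$ and flag the two as a block. Alternatively, if $m$ is not the top mark, he may flag $m$ and the next mark as a block.
- **Delete.** She removes a mark other than $m_0$ that bounds no occupied block. The flags involving it disappear.
- **Step.** She gives a placement for $q'$. Whenever $u\le v$ in $\theta$, the block of $u$ must not be above the block of $v$. Here unprimed registers use the old placement and primed registers the new one. The new placement becomes current. Eve then picks a transition from $q'$, and Adam picks the next pending pair from it.

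Eve loses if she cannot move. In an infinite play, a mark is *permanent* if it is never deleted, and a block is permanent if both its marks are. Each player can commit one kind of fault.

- An *overflow* is Eve's fault. It is a thread that, from some step on, picks at every step a register placed in one fixed permanent block. According to the preorders $\theta$, the thread is monotone and has infinitely many strict steps.
- A *drift* is Adam's fault. It is a sequence of marks $z_0,z_1,\dots$ such that $z_j$ and $z_{j+1}$ are present together at a time $t_j$, with $t_0\le t_1\le\cdots$. The sequence is either strictly descending, or strictly ascending and below some permanent mark.

A drift is monotone, so it eventually stays on one side of any permanent block. We say accordingly that it is *below* or *above* the block.

Eve wins an infinite play if both of the following hold:

- **(W1)** Every permanent block with an overflow has a drift below it.
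- **(W2)** If there is no drift, then there are infinitely many steps and their states satisfy the parity condition.

The game graph has size $(|\mathcal A|+2)^{\mathrm{poly}(k)}$. For given identifiers, each of the following properties has a nondeterministic Büchi automaton with $\mathrm{poly}(k)$ states:

- they eventually name a permanent block;
- that block has an overflow;
- there is a drift below that block.

The same holds for the existence of a drift. In each case the automaton remembers only the current register or mark of the sequence it guesses. By Theorem 2.6, the game can be solved within the time bound of Theorem 3.1.

It remains to show that Eve wins iff $\mathcal A$ has a run.

### 3.2 From Winning Strategies to Runs

**Lemma 3.2.** *If Eve wins the scale game, then $\mathcal A$ has a run.*

*Proof.* Let Eve follow a finite-memory winning strategy. Let Adam answer *honestly*, as follows. He gives each mark a level $\lambda$, with $\lambda(m_0)=0$. When asked at $m$, he flags $m$ and the next mark if that mark has level $\lambda(m)+1$. Otherwise he inserts a mark of that level. His choices of pending pairs remain free.

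Honest plays have no drift. By (W2), they form a tree of states and transitions that satisfies the parity condition. Its nodes are the steps, and its cells are the registers at those steps.

Give each cell the level of the lower mark of its block. Then $x\le y$ implies $\lambda(x)\le\lambda(y)$. A growth atom $x\sqsubseteq y$ implies $\lambda(x)\le\lambda(y)+1$.

We claim that, for each $N$, the chains of cells of level $N$ have bounded size. Suppose not. By Lemma 2.8(b), honest plays contain monotone threads of level $N$ with arbitrarily many strict steps. Such a thread stays in a single block $\beta$. This block is occupied throughout, so it is not deleted.

If the thread has enough strict steps, there are two moments, separated by a strict step, that agree on:

- the position and Eve's memory;
- the register picked by the thread;
- the levels of all marks up to $\beta$.

Repeat the part of the play between these moments forever. The resulting play follows Eve's strategy, although Adam need no longer be honest above $\beta$. The block $\beta$ is permanent and has an overflow. The marks below $\beta$ still have consistent levels in $\{0,\dots,N\}$, so there is no drift below $\beta$. This contradicts (W1) and proves the claim.

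Let $B_N\ge1$ bound the size of chains of level $N$. Give a cell $x$ of level $N$ the value $B_0+\dots+B_{N-1}+h$, where $h$ is the largest size of a chain of level $N$ strictly below $x$. By Lemma 2.8(a), these values realize every $\theta$. The value of a cell is at least its level. Hence all growth atoms hold for $G(n)=B_0+\dots+B_{n+1}$. ∎

### 3.3 Numbering the Marks

For the converse, Eve would like to follow a run. To do so she needs numerical values for the marks. The difficulty is that Adam may later insert many marks between two existing ones. How many he inserts can depend on the values already chosen.

Fix a strictly increasing $G$ with $G(n)>n$, and put $G(\infty)=\infty$. Suppose Adam has a finite-memory winning strategy. Let $H$ be the finite graph of pairs (position, memory) reachable under it. An edge of $H$ is a move by Eve together with Adam's reply.

Adam wins every infinite path in $H$. If the path has a drift, then (W2) holds trivially, so (W1) fails. This gives:

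> $(*)$ Every drift on an infinite path of $H$ is above a permanent block that has an overflow.

**The numbering game.** A *configuration* is a vertex of $H$ with the following extra data.

- Each mark has a *value* $f(m)\in\mathbb N\cup\{\infty\}$. We require $f(m_0)=0$, and $G(f(m))\le f(m')$ whenever $m<m'$.
- Call a block *finite* if its upper mark has a finite value. Each register in a finite block has a natural *number* smaller than that value.

The *cut* $\gamma|m$ of a configuration $\gamma$ gives the value $\infty$ to all marks above $m$, and erases the numbers in the blocks above $m$.

In each round, Eve either makes a cut or chooses an edge of $H$. If the edge is a step, she numbers the new registers in finite blocks. Any two old or new registers in the same finite block must then compare as $\theta$ says. If the edge inserts a mark, Adam must give it a value so that the result is a configuration. He loses if he cannot, and he wins every other play.

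A block that is finite from some time on has no overflow, since its numbers are bounded and follow the preorders $\theta$.

**Lemma 3.3 (Numbering Lemma).** *From the initial configuration, Adam has a winning strategy in the numbering game that uses only finite values as long as Eve makes no cut.*

*Proof.* Let $W$ be the set of configurations from which Adam wins. It contains the initial configuration, since he can always answer $\infty$. It is closed under cuts, since cuts are moves of Eve.

*Step 1: $W$ is closed under minima.* Let $\gamma,\gamma'\in W$ have the same vertex, and suppose their numbers agree where both are defined. Let $\gamma\wedge\gamma'$ take the pointwise minimum of the values and the union of the numbers. This is a configuration because $G$ is monotone.

Every move of Eve from $\gamma\wedge\gamma'$ induces moves from $\gamma$ and $\gamma'$, by dropping the numbers in infinite blocks. Adam answers with the minimum of his two winning replies. The new configuration is again such a minimum. Hence $\gamma\wedge\gamma'\in W$.

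*Step 2: least replies.* Let $\gamma\in W$, and suppose Eve's edge inserts a mark $z$ immediately above $m$. The *least reply* is the least value for $z$ that leads from $\gamma|m$ into $W$.

This reply also leads from $\gamma$ into $W$. To see this, take any winning reply $n$ from $\gamma$, with result $\gamma_1$. The new block is unoccupied, so $\gamma_1|z$ is the result of replying $n$ from $\gamma|m$. As $\gamma_1|z\in W$, the least reply is at most $n$. Let $\gamma_2$ be its result from $\gamma|m$. Its result from $\gamma$ is then $\gamma_1\wedge\gamma_2$, which lies in $W$.

From now on Adam plays least replies. The value of a new mark thus depends only on the edge and on the cut at its lower neighbour.

Call a configuration *critical for $y$* if it results from a member of $W$ by a least reply that gives $y$ the value $\infty$, although the lower neighbour of $y$ is finite. Then $y$ is the lowest infinite mark, and no finite value for $y$ gives a configuration in $W$. It suffices to show that critical configurations do not exist. Suppose one does.

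*Step 3: excluding descent.* For $\gamma$ critical for $y$, call a play from $\gamma$ a *$y$-play* if it has no cuts and does not delete $y$. If a $y$-play reaches a configuration critical for a new mark $y'$, then $y'<y$.

This cannot be repeated forever. Otherwise we would obtain a play without cuts that has a descending drift $y>y'>\cdots$. By $(*)$, some permanent block below the drift has an overflow. But each mark of the drift is the lowest infinite mark when it is created. So that block is finite, a contradiction.

We may therefore fix $\gamma$, critical for $y$, such that all marks below $y$ are finite in all $y$-plays from $\gamma$.

*Step 4: the values below $y$ are unbounded.* Suppose they never exceed $B$ in these plays. Change the value of $y$ in $\gamma$ to $G(B)$. This is a configuration, since the block just below $y$ is unoccupied.

Adam wins from it by simulating least replies from $\gamma$, ignoring any numbers in a block with upper mark $y$. Marks below $y$ receive values at most $B$, and marks above $y$ receive $\infty$. So his replies are legal. A cut at or above $y$ changes nothing. If Eve deletes $y$ or cuts below it, the actual and simulated configurations coincide, and they lie in $W$.

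Thus a finite value for $y$ is winning, contradicting criticality.

*Step 5: excluding ascent.* Consider configurations in which $y$ is present and infinite. Let $\delta$ be one of them, with highest finite mark $x$. Write $\delta\to\delta'$ if some finite play from $\delta$ to $\delta'$ has these properties:

- neither $x$ nor $y$ is deleted;
- Eve cuts at $x$ after every edge except the last, and makes no other cuts;
- the last edge inserts a mark immediately above $x$, and this mark gets a finite value.

Each $\delta$ has finitely many successors. Indeed, before the last edge all finite values and numbers are at most $f(x)$, and $H$ is finite.

For a mark $z<y$ in a $y$-play, let $\delta_z$ be the cut at $z$ of the configuration just after $z$ is created. If $z$ is already present in $\gamma$, let $\delta_z=\gamma|z$.

If $z$ is inserted immediately above $x$, then $\delta_x\to\delta_z$. To see this, cut the intervening part of the play at $x$. The least replies below $x$, and the reply for $z$, do not depend on what was cut away.

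So every $\delta_z$ is reachable from one of the finitely many cuts of $\gamma$. By Step 4 there are infinitely many different $\delta_z$. König's lemma gives an infinite $\to$-path.

Concatenate the plays along this path. The mark $y$ is permanent, and the successive highest finite marks form an ascending drift $x_0<x_1<\cdots$ below it. By $(*)$, some permanent block below the drift has an overflow. From some time on, this block lies below the current $x_j$, so it is finite. This is a contradiction. ∎

### 3.4 Concluding the Proof

**Lemma 3.4.** *If $\mathcal A$ has a run, then Eve wins the scale game.*

*Proof.* Take a run with function $G$. Suppose Adam wins. Fix a finite-memory winning strategy for him, and let the marks receive finite values by Lemma 3.3.

Eve follows the run, moving to the child chosen by Adam. She puts a register with value $n$ in a block $(m,m')$ with $f(m)\le n<f(m')$, and uses $n$ as its number.

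To find such a block, she takes the highest mark $m$ with $f(m)\le n$. If $m$ is not the lower mark of a block, she asks at $m$. If the upper mark of the resulting block still has value at most $n$, she continues from that mark. Values strictly increase, so this process ends.

Along the way she deletes the marks she no longer needs. She keeps only $m_0$ and at most two marks for each old and each new register, so the scale never fills up.

Her placements respect $\theta$, because blocks are ordered like their intervals of values. They also respect growth atoms. Suppose the lower mark of the block of $x_i$ were above the upper mark $m'$ of the block of $x_j$. Then $x_i\ge G(f(m'))>G(x_j)$, so the state cannot carry $x_i\sqsubseteq x_j$.

The play has infinitely many steps and follows a branch of the run, so it satisfies the parity condition. All blocks are finite, so there is no overflow. Eve thus wins against Adam's winning strategy, a contradiction. ∎

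Lemmas 3.2 and 3.4 prove Theorem 3.1.

## 4. Decidability Results for Linear Orders

**Theorem 4.1.** *Fix classes $\mathcal K_1,\dots,\mathcal K_s$ of coloured linear orders of bounded rank. Let $\Sigma$ range over finite sets of $\mathsf{BaseCovGNF}$ sentences and finiteness dependencies, and let $Q$ range over base-covered UCQs. Then $\mathsf{QA}_{\vec{\mathcal K}}(\mathcal F_0,\Sigma,Q)$ is in 2EXPTIME. For a fixed signature and fixed $\Sigma$ and $Q$, it is in coNP.*

The classes need not be computable. The algorithm depends on them only through the finitely many schemas of Lemma 2.3. It tries every choice of one schema per class, so the combined bound follows from the next result.

**Proposition 4.2.** *Given schemas $D_1,\dots,D_s$ of total size $d$ and an input of size $n$ as in Theorem 4.1, entailment over $([D_1],\dots,[D_s])$ can be decided in time $2^{(d+2)^{\mathrm{poly}(n)}}$.*

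Apply Lemma 2.5. We construct a growth automaton that has a run iff there is a solution over $([D_1],\dots,[D_s])$.

### 4.1 Definition of the Reduction

Let $w_0$ be a polynomial bound on the sizes of $\mathcal F_1$ and of each rule body together with one head disjunct. We use $2(w_0+d)$ *names*. A name that occurs at a node and at its parent denotes the same element at both.

There is one register for each name and each $\times$-node of each $D_i$. There is also one register $z$, which bounds the $\mathsf{Fin}$-coordinates.

**States.** A state specifies:

- a set of names and at most $w_0$ facts over them;
- a leaf of each $D_i$ for each of these names;
- a total preorder on the registers;
- a set $\Theta$ of partial matches, described below.

The leaves and registers give each name an address in each $D_i$. The state determines how these addresses compare. We require the addresses to be compatible with the facts of the state, and no two names to have the same pin in the same $D_i$. Coordinates at $\mathsf{Fin}$-nodes are smaller than $z$. Registers used in no address equal $z$.

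**Growth atoms.** Let $\|a\|_i$ be the maximum of $z$ and the coordinates of the name $a$ in $D_i$. The state determines a register that attains this maximum. It carries the growth atoms
$$\|a\|_i\sqsubseteq\|a\|_j\qquad\text{for all its names }a\text{ and all }i,j.\tag{1}$$
For each of its facts $R(\vec a)$ and each dependency $R:I\rightsquigarrow j$, it also carries
$$\|a_j\|_1\sqsubseteq\max\big(\{z\}\cup\{\|a_l\|_1:l\in I\}\big).\tag{2}$$

**Transitions.** A node has between $1$ and $w_0|\Gamma|$ children. The register $z$ is unchanged, as are the addresses of shared names. A name that has a pin as an address at a child must be shared with the parent.

For every fact $R(\vec a)$ of the parent and every rule with body relation $R$, some child must contain the names $\vec a$ and satisfy the head of the rule at $\vec a$.

**Partial matches.** The set $\Theta$ contains pairs $(P,\mu)$. Here $P$ is a nonempty set of atoms from one disjunct of $Q'$, and $\mu$ is a partial map from the variables of $P$ to the names of the state. We impose the usual closure conditions:

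1. If $\mu$ sends an atom $A$ to a fact of the state, then $(\{A\},\mu)\in\Theta$.
2. The set $\Theta$ is closed under restricting $\mu$.
3. If $(P,\mu),(P',\mu')\in\Theta$ come from one disjunct, and $\mu,\mu'$ are defined and equal on all common variables of $P$ and $P'$, then $(P\cup P',\mu\cup\mu')\in\Theta$.
4. A parent has every pair of a child whose range consists of shared names.

On any tree, the least such labelling records exactly which $P$ have a match extending $\mu$ in the subtree. This follows by splitting a match among a node and the subtrees of its children.

**Initial states.** The facts of an initial state are an injectively named copy of $\mathcal F_1$. Its set $\Theta$ contains no pair $(P,\emptyset)$ in which $P$ is a whole disjunct. The parity condition is trivial.

The automaton has $\mathrm{poly}(n,d)$ registers and can be built in time $2^{(d+2)^{\mathrm{poly}(n)}}$. Theorem 3.1 then gives the required time bound.

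### 4.2 Forward Direction of the Correctness Proof

Take a solution $\mathcal F$, with injective compatible maps $h_i$ into $D_i[r]$ for a common $r$. Call an element *pinned* if some $h_i$ sends it to a pin. There are at most $d$ pinned elements.

Build a tree of bags, each containing all pinned elements. The root holds $\mathcal F_1$. For each fact of a bag and each applicable rule, add a child. It holds the elements of that fact, witnesses in $\mathcal F$ for one head disjunct, and the facts of that disjunct. A bag with no requirement gets one child without facts.

Choose names from the root downwards, so that a parent and a child share a name exactly when they share its element. Fill in the addresses using the $h_i$, put $z=r$, and take the least sets $\Theta$. The facts coded by the tree map homomorphically to $\mathcal F$. So they violate $Q'$, and the root state is initial.

It remains to find $G$. Each $h_i$ is injective, so for every $N$ only finitely many elements $a$ have $\|a\|_i\le N$ for some $i$. By the finiteness dependencies, only finitely many elements occur on the left of an atom (2) whose right side is at most $N$. Let $G(N)$ bound all norms of these two finite sets of elements. Then (1) and (2) hold everywhere, and we have a run.

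### 4.3 Backward Direction of the Correctness Proof

Take a run, and let $r$ be the constant value of $z$. The run codes a set of facts $\mathcal F\supseteq\mathcal F_1$ that satisfies $\Gamma$. The addresses define compatible maps $h_i$ into $D_i[r]$. Each pin has at most one preimage, which is named at the root.

The maps $h_i$ may have infinite fibres. We will make the fibres finite by merging elements. To avoid creating a match of $Q'$, we first map $\mathcal F$ to a finite structure that violates $Q'$.

For each state $q$ in the run, introduce a relation $\mathsf{Bag}_q$ with one position for each name of $q$. Consider the following guarded dependencies:

- $\mathsf{Bag}_q(\vec x)$ implies each fact of $q$.
- $\mathsf{Bag}_q(\vec x)\to\exists\vec y\,\mathsf{Bag}_{q'}(\vec x',\vec y)$, whenever $q'$ occurs as a child of $q$ somewhere in the run. Here $\vec x'$ lists the shared names.

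Start from the $\mathsf{Bag}$-fact of the root and apply these dependencies forever, always with fresh witnesses. The result is coded by a tree of states. The closure conditions on $\Theta$ involve only one node or one edge at a time, so they hold on this tree too. Hence the result violates $Q'$.

By Theorem 2.7, there is a finite model $\mathcal M$ of the dependencies and the root fact that violates $Q'$. Following the run from the root downwards and choosing witnesses in $\mathcal M$, we obtain a homomorphism $g:\mathcal F\to\mathcal M$.

Now identify two elements not named at the root whenever they agree under all of $g,h_1,\dots,h_s$. Let $\mathcal F'$ be the image of $\mathcal F$. It contains $\mathcal F_1$. It satisfies $\Gamma$, since linear rules are preserved under images. It violates $Q'$, since it still maps to $\mathcal M$. The maps $h_i$ induce compatible maps on $\mathcal F'$.

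By (1), a bound on one norm of an element bounds all its norms. Since $\mathcal M$ and the root are finite, only finitely many elements of $\mathcal F'$ satisfy $\|a\|_i\le N$, for any $i$ and $N$. Together with (2), this gives the finiteness dependencies. It also shows that every $h_i$ has finite fibres on $\mathcal F'$.

For each $i$, order the fibres of $h_i$ arbitrarily. By Lemma 2.4, this gives an injective compatible map into a member of $[D_i]$. So $\mathcal F'$ is a solution, which proves Proposition 4.2. ∎

With one order and no finiteness dependencies, the growth atoms are trivial. In that case the automata of Demri and Quaas (2023) can replace Theorem 3.1.

### 4.4 Data Complexity

Fix the signature, $\Sigma$, $Q$ and the schemas. In Section 4.2, the numbers of elements, facts and children at non-root nodes are then bounded by constants. Let $\mathcal A_0$ be the automaton built with these constant bounds. It does not depend on $\mathcal F_0$. A fixed table lists the states of $\mathcal A_0$ from which a run starts.

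To test non-entailment, guess an initial state of the full automaton and a transition from it. These have polynomial size and can be checked in polynomial time, because $Q'$ is fixed. Accept if every target state is a renaming of a listed state. Section 4.2 shows that this test is complete.

For soundness we must join the listed runs. By Lemma 2.8(a), some vectors for the root and its children realize the guessed preorders. Scale and shift them so that the least value and all gaps between distinct values are large.

For each child there is then a strictly increasing $\psi:\mathbb N\to\mathbb N$ that sends the root vector of its listed run to the chosen vector. Applying $\psi$ throughout that run preserves all comparisons. Its growth atoms hold for $\psi\circ G$, since $G$ is monotone and $\psi(y)\ge y$. The maximum of these finitely many functions, increased to cover the root, serves for the joined run.

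This completes the proof of Theorem 4.1. ∎

### 4.5 Consequences

**Corollary 4.3.** *For $\mathsf{BaseCovGNF}$ constraints, base-covered UCQs and any number of linear orders, the following problems are in 2EXPTIME:*

1. *Entailment over finite sets of facts.*
2. *Entailment when each order is induced by an injective map into $\mathbb Z$, and the input may compare the image of an element with integers written in binary.*

*Proof.* For the first problem, apply Proposition 4.2 with a schema $\mathsf{Fin}\times c$ for each order.

For the second, the integers mentioned in the input split $\mathbb Z$ into linearly many points and intervals. Use these as colours. Each comparison with a constant is a disjunction of colours, which $\Sigma$ can define as a fresh unary relation.

The coloured order is the schema $\omega^*\times c+c_1+\dots+c_m+\omega\times c'$, with one pin for each integer from the least constant to the greatest. Its size is exponential, so Proposition 4.2 still gives doubly exponential time. ∎

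The first item answers the linear-order case of the finite entailment question of Amarilli et al. (2018).

## 5. Hardness Results

**Proposition 5.1.** *Suppose that, for every $i$ and $n$, the class $\mathcal K_i$ contains an order with at least $n$ points. Then the problem of Theorem 4.1 is 2EXPTIME-hard. It is coNP-hard in data complexity for some fixed $\Sigma$ and $Q$.*

*Proof.* Ordinary query answering for $\mathsf{GNF}$ has these lower bounds (Bárány, ten Cate, & Otto, 2012). Take an instance that mentions no orders or colours. If it has a counterexample, then it has a finite one, by the finite model property of $\mathsf{GNF}$ (Bárány et al., 2015). Map its elements injectively into a large enough member of each $\mathcal K_i$, and copy the orders and colours. This gives a counterexample over $\vec{\mathcal K}$. Conversely, any counterexample over $\vec{\mathcal K}$ is an ordinary counterexample. ∎

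## 6. Undecidability Results

Theorem 4.1 restricts each order separately and leaves their relative arrangement free. This freedom is needed.

**Theorem 6.1.** *There are two orders $<_1,<_2$ of type $\omega$ on $\mathbb N$ for which the following problem is undecidable. Given facts, $\mathsf{BaseCovGNF}$ constraints and an atomic query over a base relation, decide entailment over those sets of facts whose two orders embed into $(\mathbb N,<_1,<_2)$ by a single map.*

*Proof.* Let $<_1$ list the numbers as $1,0,3,2,5,4,\dots$, and let $<_2$ list them as $0,2,1,4,3,\dots$. The two orders disagree exactly on consecutive numbers. Put
$$\mathsf{Adj}(u,v):=(u<_1v\wedge v<_2u)\vee(v<_1u\wedge u<_2v),$$
$$\mathsf{Succ}(u,v):=\exists w\,(\mathsf{Adj}(u,v)\wedge\mathsf{Adj}(v,w)\wedge u<_1w).$$
In every substructure, $\mathsf{Succ}(u,v)$ implies $v=u+1$. In the whole structure the converse also holds.

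Given a two-counter machine, let $S_q(z,x,y)$ represent state $q$ with counter values $x-z$ and $y-z$. An increment of the first counter becomes
$$S_q(z,x,y)\to\exists x'\,(\mathsf{Succ}(x,x')\wedge S_{q'}(z,x',y)).$$
A zero test with decrement becomes
$$S_q(z,x,y)\to\big(x=z\wedge S_{q'}(z,x,y)\big)\vee\exists x'\,\big((x<_1z\vee z<_1x)\wedge\mathsf{Succ}(x',x)\wedge S_{q''}(z,x',y)\big).$$
The second counter is treated likewise. Order atoms occur only positively, so these rules are in $\mathsf{BaseCovGNF}$.

Start from the fact $S_{q_0}(a,a,a)$, and let the query ask for a fact of the halting state. By induction, every model represents every configuration that the machine reaches. If the machine does not halt, these configurations form a counterexample in the whole structure. So the query is entailed iff the machine halts. ∎

**Related undecidability results.** The existential quantification over $G$ in Theorem 3.1 is needed for a similar reason. If $G(n)=n+1$ is fixed, then $x<y\wedge y\sqsubseteq x$ defines the successor relation.

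Amarilli et al. (2018) show that coveredness cannot be dropped over arbitrary orders. It cannot be dropped over $\mathbb N$ either. An uncovered query can detect violations of functional dependencies, and every countable structure can be given an order that embeds into $\mathbb N$. This encodes implication for functional and inclusion dependencies, which is undecidable (Chandra & Vardi, 1985).

## 7. Conclusion

For base-covered constraints and queries, restricting any number of orders to classes of bounded finite rank leaves query answering in 2EXPTIME, with coNP data complexity. This holds even though regular counterexamples no longer suffice. The interaction between the orders is captured by one unknown growth function, whose existence is decided by a finite game.

Our reduction needs every point to have an address made of boundedly many natural numbers. It therefore leaves open the combination of these orders with dense orders or arbitrary well-orders. We also leave open the addition of base-guarded transitive relations, and the data complexity when the facts mention integers in binary.

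## Appendix A. Proof of Lemma 2.8

Let $x\le y$, and take a shortest sequence of cells witnessing this. Consecutive cells belong to the same node or to neighbouring nodes.

Suppose the sequence leaves a node and later returns to it. At a farthest node of this excursion, it enters from a neighbour and leaves to the same neighbour. That part lies within one edge, so it can be shortened by transitivity, a contradiction.

Hence the sequence follows the tree path from the node of $x$ to the node of $y$. This proves (a). It also shows that we can pick one cell at each node of this path, in a monotone way, between $x$ and $y$.

For (b), let $Z_1$ be the chain and $t_1$ the root. Suppose $Z_j$ has more than $k$ cells, all in the subtree at $t_j$. Take the deepest node whose subtree contains $Z_j$. Let $t_{j+1}$ be a child of this node whose subtree contains the most cells of $Z_j$, and let $Z_{j+1}$ be the set of those cells.

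Then $|Z_{j+1}|\ge(|Z_j|-k)/b$, and we can choose a cell $z_j\in Z_j\setminus Z_{j+1}$. A long enough chain thus gives arbitrarily long sequences in which $z_i$ lies in the subtree at $t_j$ iff $i\ge j$. By Ramsey's theorem, we may pass to a long subsequence on which the $z_j$ are strictly monotone, and renumber it.

The tree path from $z_{j-1}$ to $z_j$ passes through $t_j$. So $t_j$ has a cell $u_j$ between these two cells. The sequence $u_2,u_4,u_6,\dots$ is strictly monotone and runs down one branch. Filling in the intermediate nodes as above gives the required thread. ∎
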